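\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}

\newcommand{\Id}{\mathsf{Id}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\img}{\operatorname{img}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dWas}{\mathrm W_2}
\newcommand{\Cb}{\mathbf C}
\newcommand{\Ch}{\widehat{\mathbf C}}
\newcommand{\Ct}{\widetilde{\mathbf C}}
\newcommand{\Eb}{\mathbf E}
\newcommand{\bt}{\bm\theta}
\newcommand{\xb}{\mathbf x}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

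\title{Two-sided Wasserstein certificates for shallow covariance kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaussian random fields with random covariance parameters are often sampled
through low-rank approximations of their covariance matrices. Kressner, Latz,
Massei and Ullmann bounded the resulting squared Wasserstein error from above by
the mean trace of the residual. We make this bound two-sided, under the same
assumptions. If the approximations have mean rank $k$ and the random covariance
matrix has entropy $H$, then the squared error and the mean trace differ by at
most $2\sqrt{k+2H}$ times the root mean square Frobenius norm of the residual.
Continuous parameters are covered by a quantized entropy. The leading constant
$2$ is sharp, and the entropy cannot be omitted. We then give a priori bounds for
a class of isotropic kernels containing all Gaussian and Mat\'ern kernels. On
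quasi-uniform nodes in fixed dimension, one set of $\mathcal O(r/\varepsilon)$
pivots comes within a factor $1+\varepsilon$ of the best rank-$r$ trace error for
every kernel in the class. On arbitrary nodes we determine the worst-case number
of pivots, for a given additive tolerance, up to a constant factor.
\end{abstract}

\maketitle

\section{Introduction}

Gaussian random fields are a standard model for uncertain functions in statistics
and machine learning. Their correlation length and smoothness are seldom known,
and it is common to treat these as random too. The result is a model with two
layers, called a \emph{shallow Gaussian process}. A parameter $\bt\in\Theta$ is
drawn from a probability measure $\mu'$, and the field, discretized with $n$
degrees of freedom, is then drawn from $\mathrm N(0,\Cb(\bt))$. Its law is the
hierarchical measure
\[
\mu:=\mu'\mathrm N(0,\Cb):=\int_\Theta \mathrm N(0,\Cb(\bt))\,\mu'(\mathrm d\bt).
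\]
Here $\Cb$ is a measurable map into the symmetric positive semidefinite (SPSD)
$n\times n$ matrices.

Exact sampling calls for a new dense factorization for each $\bt$. Kressner, Latz,
Massei and Ullmann \cite{KLMU} therefore pass to
$\widehat\mu:=\mu'\mathrm N(0,\Ch)$, where $\Ch$ is measurable and of low rank.
They assume that
\begin{equation}\label{eq:assume}
0\preceq\Ch(\bt)\preceq\Cb(\bt)\quad\mu'\text{-a.e.},\qquad
\int\trace(\Cb)\dd\mu'<\infty,
\end{equation}
where $\preceq$ is the L\"owner order. Their main theorem \cite[Theorem 2.6]{KLMU}
states that
\begin{equation}\label{eq:klmu}
\dWas(\mu,\widehat\mu)^2\le\mathcal E_1:=\int\trace(\Eb)\dd\mu',
\qquad \Eb:=\Cb-\Ch .
\end{equation}
We call $\mathcal E_1$ the \emph{certificate}. In \cite{KLMU}, the trace of the
residual drives a greedy algorithm that selects one index set $I$ for the cross
approximation of all matrices $\Cb(\bt)$. Two questions remain. The first is how
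far the certificate can be from the error. The second, posed at the end of
\cite{KLMU}, is whether properties of the kernel guarantee that a small common
index set exists.

For the first question, the general tools we know of are the following. Coupling
the components of two Gaussian mixtures gives upper bounds for $\dWas$
\cite{CGT,DD}, and comparing second moments gives Gelbrich's lower bound
\cite{Gelbrich}. Under \eqref{eq:assume}, either can be off by an arbitrarily
large factor; see Example~\ref{ex:sharp}. The difficulty is that an optimal
transport may move a sample with parameter $\bt$ to a sample with a different
parameter.

For the second question, a single matrix always has $\mathcal O(r/\varepsilon)$
columns whose trace error is within a factor $1+\varepsilon$ of the best rank-$r$
error \cite{GS}; see also \cite[Theorem 12.2]{EKN}. Finite families of matrices are
considered in \cite{SVWZ}, and algorithms for parameter-dependent matrices in
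\cite{KL,PN}. Pivots chosen from the geometry of the nodes are studied in, e.g.,
\cite{CNX}. Closest to our result is the work of Avron et al.\ \cite{Avron}. On an
interval, they give a sampling density that serves any fixed stationary kernel of
effective dimension $d$ with $\mathcal O(d\log^2d)$ random points. Meyer and Musco
\cite{MM} allow for unknown hyperparameters at a further logarithmic cost.

Our main result, Theorem~\ref{thm:main}, is a two-sided version of
\eqref{eq:klmu} that needs no assumption beyond \eqref{eq:assume}. In its simplest
case, $\Cb(\bt)$ is a discrete random matrix with Shannon entropy $H$. If
$\Ch(\bt)$ has mean rank $k$, then
\begin{equation}\label{eq:intro}
\mathcal E_1-2\sqrt{(k+2H)\,\mathcal E_2}\;\le\;\dWas(\mu,\widehat\mu)^2\;\le\;
\mathcal E_1,\qquad \mathcal E_2:=\int\norm{\Eb}_F^2\dd\mu'.
\end{equation}
Thus \eqref{eq:klmu} is an asymptotic equality as soon as the effective rank
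$\mathcal E_1^2/\mathcal E_2$ of the residual is large compared with $k+H$. The
dimension $n$ does not enter, and no regularity of $\Ch$ is required. We also prove
the following.
\begin{itemize}
\item Whatever the eigenvalue decay, an error attained with mean rank $k$ can be
certified up to a factor $1+\varepsilon$ with mean rank
$\mathcal O(k/\varepsilon)$, provided that $k$ exceeds the entropy.
\item On quasi-uniform nodes in $\R^\ell$, a single set of
$\mathcal O(r/\varepsilon)$ pivots is $(1+\varepsilon)$-optimal for all kernels
with a radially nonincreasing spectral density. This is the order guaranteed by
\cite{GS} for one matrix.
\item On arbitrary nodes, with an additive tolerance $\eta$, the number of pivots
needed in the worst case is of exact order $(r/\varepsilon)\log(1/\eta)$.
\end{itemize}
The last two statements answer the second question for the kernels considered in
\cite{KLMU}, with no restriction on the range of the parameters.

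Section~\ref{sec:error} contains the two-sided bound. Section~\ref{sec:lowrank}
treats affine linear expansions and prepares the selection of pivots. Isotropic
kernels are the subject of Section~\ref{sec:iso}, and Section~\ref{sec:concl} lists
some open questions.

\section{Error analysis}\label{sec:error}

We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_*$ for the
nuclear norm and $C^\dagger$ for the pseudoinverse. For a positive semidefinite
matrix $C$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, an integer $r\ge0$ and
$\delta>0$, we set
\[
\tau_r(C):=\sum_{i>r}\lambda_i,\qquad
d_\delta(C):=\sum_{i}\frac{\lambda_i}{\lambda_i+\delta}.
\]
The tail $\tau_r(C)$ is the smallest value of $\trace(C-\widehat C)$ over all
$0\preceq\widehat C\preceq C$ of rank at most $r$. It is also the minimum of
$\trace(PC)$ over orthogonal projectors $P$ whose kernel has dimension at most $r$.
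Hence $\tau_r$ is monotone, positively homogeneous and concave, and
$\tau_{r+r'}(A+B)\le\tau_r(A)+\tau_{r'}(B)$.

For $\lambda,\alpha\ge0$ we have
$\delta\lambda/(\lambda+\delta+\alpha)\ge\lambda-\lambda(\lambda+\alpha)/\delta$.
By monotonicity of eigenvalues, this gives
\begin{equation}\label{eq:dlower}
\delta\,d_{\delta+\alpha}(C)\ge
\trace(E)-\frac{\norm E_F^2+\alpha\trace(E)}{\delta}\qquad(0\preceq E\preceq C).
\end{equation}
If $0\preceq\widehat C\preceq C$, then $\img(\widehat C)\subseteq\img(C)$ and the
eigenvalues of $C^\dagger\widehat C$ lie in $[0,1]$. In particular,
$\trace(C^\dagger\widehat C)\le\rank(\widehat C)$.

\subsection{The fixed-parameter case}

The first lemma uses second moments only. It amounts to a particular choice of test
matrix in the variational form of Gelbrich's formula \cite{BJL,Gelbrich}.

\begin{lemma}\label{lem:fixed}
Let $C$ be SPSD and $\delta>0$. Then
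\begin{equation}\label{eq:pointwise}
\norm{x-y}^2\ge\delta\,x^T(C+\delta\Id)^{-1}x-\delta\,y^TC^\dagger y
\qquad(x\in\R^n,\ y\in\img(C)).
\end{equation}
If $X,Y$ are random vectors with $\Ex XX^T=C$ and $\Ex YY^T=\widehat C\preceq C$,
then
\[
\Ex\norm{X-Y}^2\ge\trace(C-\widehat C)
-2\trace(C^\dagger\widehat C)^{1/2}\norm{C-\widehat C}_F .
\]
\end{lemma}

\begin{proof}
We work in an eigenbasis of $C$. For an eigenvalue $\lambda>0$, the minimum of
$(x-y)^2+\delta y^2/\lambda$ over $y\in\R$ is $\delta x^2/(\lambda+\delta)$. For
$\lambda=0$, the coordinate of $y$ vanishes and both sides contribute $x^2$. This
proves \eqref{eq:pointwise}. Since $Y\in\img(C)$ almost surely, we obtain
$\Ex\norm{X-Y}^2\ge\delta d_\delta(C)-\delta\trace(C^\dagger\widehat C)$. Now apply
\eqref{eq:dlower} with $\alpha=0$ and optimize over $\delta$.
\end{proof}

\subsection{The random-parameter case}

Upper bounds for $\dWas^2$ can be integrated over $\bt$, but lower bounds cannot.
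The next definition measures the loss.

\begin{definition}[Entropy]
For $\alpha\ge0$, consider all measurable SPSD-valued maps $\Ct$ on $\Theta$ that
take countably many values and satisfy $\norm{\Cb-\Ct}_*\le\alpha$ almost
everywhere. The \emph{entropy} $H(\alpha)$ is the infimum of the Shannon entropies,
in natural units, of $\Ct(\bt)$ with $\bt\sim\mu'$.
\end{definition}

The entropy depends only on the exact model and not on $\Ch$. It is small in the
usual situations.

\begin{lemma}\label{lem:entropy}
Let $\alpha>0$.
\begin{itemize}
\item[(i)] If $\Cb$ takes at most $m$ values, then $H(\alpha)\le H(0)\le\log m$.
\item[(ii)] If $\Theta\subseteq[0,1]^p$ and
$\norm{\Cb(\bt)-\Cb(\bt')}_*\le L\norm{\bt-\bt'}_\infty$ with $L>0$, then
$H(\alpha)\le p\log(1+L/\alpha)$.
\item[(iii)] If the values of $\Cb$ span a space of dimension at most $s$, then
\[
H(\alpha)\le1+2s\log\Big(3+\frac2\alpha\int\trace(\Cb)\dd\mu'\Big).
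\]
\end{itemize}
In particular, $H(\alpha)$ is always finite under \eqref{eq:assume}.
\end{lemma}

\begin{proof}
For (i), take $\Ct=\Cb$. For (ii), split $[0,1]^p$ into $\lceil L/\alpha\rceil^p$
equal cubes and use one value of $\Cb$ on each cube that meets $\Theta$.

For (iii), choose a maximal family $C_1,C_2,\dots$ of SPSD matrices in the span
with mutual nuclear distances larger than $\alpha$, ordered by increasing trace.
Comparing volumes of balls gives $j\le(1+2\trace(C_j)/\alpha)^s$. Let $J(\bt)$ be
the first index $j$ with $\norm{\Cb(\bt)-C_j}_*\le\alpha$. Then
$J\le(3+2\trace(\Cb)/\alpha)^s$. By Gibbs' inequality with the weights
$6/(\pi j)^2$, the entropy of $J$ is at most $1+2\,\Ex\log J$. Jensen's inequality
completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume}, and let $k\ge\int\trace(\Cb^\dagger\Ch)\dd\mu'$; for
instance, $k$ may be the mean rank $\int\rank(\Ch)\dd\mu'$. Let $\alpha\ge0$ with
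$H(\alpha)<\infty$. Then, for every $\delta>0$,
\begin{equation}\label{eq:mainA}
\dWas(\mu,\widehat\mu)^2\ge
\delta\Big(\int d_{\delta+\alpha}(\Cb)\dd\mu'-k-2H(\alpha)\Big)-\frac\alpha4 .
\end{equation}
Consequently, whenever $\mathcal E_2$ is finite,
\begin{equation}\label{eq:mainB}
\mathcal E_1-2\sqrt{\big(k+2H(\alpha)\big)\big(\mathcal E_2+\alpha\mathcal E_1\big)}
-\frac\alpha4\;\le\;\dWas(\mu,\widehat\mu)^2\;\le\;\mathcal E_1 .
\end{equation}
\end{theorem}

We shall apply \eqref{eq:pointwise} with the covariance matrix belonging to the
\emph{approximate} sample, and read the first term on its right-hand side as a
log-likelihood. The normalizing constants of the likelihoods cancel in the mean, up
to the quantization error, because both samples have the same parameter law. The
remainder is bounded as in the analysis of two-part codes \cite{BC}.

\begin{proof}
Let $\Ct$ satisfy $\norm{\Cb-\Ct}_*\le\alpha$ and take the values $C_j$ with
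probabilities $\pi_j$, where $H:=-\sum_j\pi_j\log\pi_j<\infty$. Replacing $\bt$ by
the triple $(\Cb(\bt),\Ch(\bt),\Ct(\bt))$, we may assume that $\Theta$ is a Borel
subset of a Euclidean space.

Let $(X,Y)$ be any coupling of $\mu$ and $\widehat\mu$. By the gluing lemma
\cite[Chapter 1]{Villani}, it extends to a random vector $(\bt,X,Y,\bt')$ with
\[
\bt\sim\mu',\quad X\mid\bt\sim\mathrm N(0,\Cb(\bt)),\qquad
\bt'\sim\mu',\quad Y\mid\bt'\sim\mathrm N(0,\Ch(\bt')).
\]
Write $\Ct(\bt')=C_J$ and $\gamma:=\delta+\alpha$. Almost surely,
$Y\in\img(\Cb(\bt'))$ and $\Cb(\bt')+\delta\Id\preceq C_J+\gamma\Id$. Moreover,
$\Ex\,Y^T\Cb(\bt')^\dagger Y\le k$. Hence \eqref{eq:pointwise} with $C=\Cb(\bt')$
yields
\begin{equation}\label{eq:step1}
\Ex\norm{X-Y}^2\ge\delta\,\Ex\,X^T(C_J+\gamma\Id)^{-1}X-\delta k .
\end{equation}

Let $g\sim\mathrm N(0,\Id)$ be independent of $(\bt,X,Y,\bt')$, and put
$Z:=X+\sqrt\gamma\,g$. Denote the density of $\mathrm N(0,A+\gamma\Id)$ by $p_A$,
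and let $p:=\sum_j\pi_jp_{C_j}$. Given $\bt$, the vector $Z$ has density
$p_{\Cb(\bt)}$. Since $\pi_Jp_{C_J}\le p$ and the Kullback--Leibler divergence is
nonnegative,
\begin{equation}\label{eq:step2}
\Ex\log\frac{p_{C_J}(Z)}{p_{\Cb(\bt)}(Z)}
\le\Ex\log\frac1{\pi_J}+\Ex\log\frac{p(Z)}{p_{\Cb(\bt)}(Z)}\le H .
\end{equation}
This holds regardless of how $J$ depends on $X$.

We now compute the left-hand side of \eqref{eq:step2}. For fixed $x$ and SPSD $A$,
\[
-2\,\Ex\log p_A(x+\sqrt\gamma\,g)
=x^T(A+\gamma\Id)^{-1}x+\psi(A)+n+n\log(2\pi\gamma),
\]
where $\psi(A):=\log\det(\Id+A/\gamma)-d_\gamma(A)$. When $x=X$ and $A$ is $C_J$ or
$\Cb(\bt)$, all terms are integrable by \eqref{eq:assume}. Furthermore,
$\Ex\,X^T(\Cb(\bt)+\gamma\Id)^{-1}X=\int d_\gamma(\Cb)\dd\mu'$. As $\bt$ and $\bt'$
have the same law, \eqref{eq:step2} becomes
\begin{equation}\label{eq:step3}
\Ex\,X^T(C_J+\gamma\Id)^{-1}X\ge\int d_\gamma(\Cb)\dd\mu'
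+\int\big(\psi(\Cb)-\psi(\Ct)\big)\dd\mu'-2H .
\end{equation}
We have $\psi(A)=\sum_if(\lambda_i(A)/\gamma)$ with $f(t)=\log(1+t)-t/(1+t)$, and
$f'(t)=t/(1+t)^2\in[0,1/4]$. Mirsky's inequality
$\sum_i|\lambda_i(A)-\lambda_i(B)|\le\norm{A-B}_*$ therefore gives
$|\psi(\Cb)-\psi(\Ct)|\le\alpha/(4\gamma)\le\alpha/(4\delta)$.

Inserting \eqref{eq:step3} into \eqref{eq:step1}, and taking infima over the
coupling and over $\Ct$, proves \eqref{eq:mainA}. By \eqref{eq:dlower}, the
right-hand side of \eqref{eq:mainA} is at least
\[
\mathcal E_1-\frac{\mathcal E_2+\alpha\mathcal E_1}\delta
-\delta\big(k+2H(\alpha)\big)-\frac\alpha4 .
\]
The supremum over $\delta$ is the lower bound in \eqref{eq:mainB}. The upper bound
is \eqref{eq:klmu}.
\end{proof}

The choice $\alpha=0$ gives \eqref{eq:intro}. The following examples examine the
sharpness of the theorem and compare it with the known bounds.

\begin{example}\label{ex:sharp}\leavevmode
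\begin{itemize}
\item[(i)] \emph{Equality can hold in \eqref{eq:mainA}.} Let $\Cb\equiv C$ be
arbitrary and $\Ch\equiv C^3(C+\delta\Id)^{-2}$. With
$u_i=\lambda_i/(\lambda_i+\delta)$, we may take $k=\sum_iu_i^2$, and $H(0)=0$. The
coupling $Y=C(C+\delta\Id)^{-1}X$ has cost
$\sum_i\lambda_i(1-u_i)^2=\delta(d_\delta(C)-k)$.

\item[(ii)] \emph{The leading constant $2$ is optimal for approximations of rank
$k$.} Let $\Cb\equiv\Id_n$ and let $\Ch(\bt)$ be a uniformly distributed orthogonal
projector of rank $k$. Then $H(0)=0$ and $\mathcal E_1=\mathcal E_2=n-k$. Both
measures are rotation invariant, with radii $\chi_n$ and $\chi_k$. We couple them
with equal directions and independent radii. Since $\Ex\chi_m\ge\sqrt{m-1}$,
\[
\mathcal E_1-\dWas(\mu,\widehat\mu)^2\ge2\sqrt{(n-1)(k-1)}-2k .
\]
The right-hand side is $(2-o(1))\sqrt{k\,\mathcal E_2}$ as $k\to\infty$ and
$n/k\to\infty$.

\item[(iii)] \emph{The entropy cannot be omitted.} Let $\bt\sim\mathrm N(0,\Id_n)$,
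$\Ch(\bt)=\bt\bt^T$ and $\Cb(\bt)=\bt\bt^T+a\Id$, with $n\ge5$. Then $\widehat\mu$
and $\mu$ are the laws of $|\xi|g$ and $(\xi^2+a)^{1/2}g$, where $\xi\in\R$ and
$g\in\R^n$ are independent and standard normal. By dominated convergence,
$\dWas(\mu,\widehat\mu)^2\le n\,\Ex((\xi^2+a)^{1/2}-|\xi|)^2=o(a)$ as $a\to0$. In
contrast, $\mathcal E_1-2\sqrt{\mathcal E_2}=(n-2\sqrt n)a$. Also, every component
of $\mu$ has squared distance at least $(n-1)a$ from every component of
$\widehat\mu$, so bounds that couple components are far from sharp here.

\item[(iv)] \emph{Second moments do not suffice.} Let $\bt$ be uniform on the $n$
coordinate vectors, $\Ch(\bt)=an\,\bt\bt^T$ and $\Cb=\Ch+\Id$. The covariance
matrices of $\mu$ and $\widehat\mu$ are $(a+1)\Id$ and $a\Id$, so Gelbrich's lower
bound tends to zero as $a\to\infty$. For every $a$, \eqref{eq:intro} gives
$n-2\sqrt{n(1+2\log n)}\le\dWas(\mu,\widehat\mu)^2\le n$.
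\end{itemize}
\end{example}

When the eigenvalues of the residual decay quickly, the lower bound in
\eqref{eq:mainB} may be negative. The bound \eqref{eq:mainA} remains informative.
It shows that little rank is wasted by controlling the certificate in place of the
true error.

\begin{corollary}\label{cor:efficient}
Assume \eqref{eq:assume}, and let $w:=\dWas(\mu,\widehat\mu)^2>0$ and
$0<\varepsilon\le1$. Suppose that
\[
k\ge\max\Big\{1,\ \int\rank(\Ch)\dd\mu',\ H(\varepsilon^2w/k)\Big\}.
\]
Then there is a measurable $r:\Theta\to\{0,\dots,n\}$ with
\[
\int r(\bt)\,\mu'(\mathrm d\bt)\le\frac{6k}\varepsilon,\qquad
\int\tau_{r(\bt)}(\Cb(\bt))\,\mu'(\mathrm d\bt)\le
(1+9\varepsilon)\,\dWas(\mu,\widehat\mu)^2 .
\]
\end{corollary}

\begin{proof}
With $\delta=\varepsilon w/k$ and $\alpha=\varepsilon\delta$, \eqref{eq:mainA} gives
$\delta\int d_{\delta+\alpha}(\Cb)\dd\mu'\le w+4k\delta=(1+4\varepsilon)w$. For
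$x\ge0$ and $\lambda>0$ we have
$\min(x,\lambda)\le(\lambda+\delta+\alpha)x/(x+\delta+\alpha)$. Thus
\begin{equation}\label{eq:waterfill}
\int\sum_i\min(\lambda_i(\Cb),\lambda)\dd\mu'
\le\Big(1+\varepsilon+\frac\lambda\delta\Big)(1+4\varepsilon)w
\le(1+9\varepsilon)w+\frac{5k}\varepsilon\lambda .
\end{equation}
If $\int\rank(\Cb)\dd\mu'\le5k/\varepsilon$, take $r=\rank(\Cb)$. Otherwise there is
$\lambda>0$ such that the numbers $r_-:=\#\{i:\lambda_i(\Cb)>\lambda\}$ and
$r_+:=\#\{i:\lambda_i(\Cb)\ge\lambda\}$ satisfy
$\int r_-\dd\mu'\le5k/\varepsilon\le\int r_+\dd\mu'$. Take a convex combination of
$r_-$ and $r_+$ with mean $5k/\varepsilon$, and round it up to obtain $r$. Then
$r_-\le r\le r_+$ and $5k/\varepsilon\le\int r\dd\mu'\le6k/\varepsilon$. The
integrand in \eqref{eq:waterfill} equals $\lambda r+\tau_r(\Cb)$, and the claim
follows.
\end{proof}

\section{Low-rank approximation of the covariance matrices}\label{sec:lowrank}

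\subsection{Affine linear expansions}

The algorithm of \cite{KLMU} takes as input an expansion
$\Cb(\bt)=\varphi_1(\bt)A_1+\dots+\varphi_s(\bt)A_s$. By
Lemma~\ref{lem:entropy}(iii), Theorem~\ref{thm:main} then holds with $s$ times a
logarithm added to the rank. There is also a variant without a logarithm, in which
the rank is multiplied by $s$.

\begin{proposition}
Assume \eqref{eq:assume}. If $\Cb$ has an expansion with $s$ terms and
$\rank(\Ch)\le k$ almost everywhere, then
\[
\mathcal E_1-2\sqrt{sk}\,\Big\|\int\Eb\dd\mu'\Big\|_F
\le\dWas(\mu,\widehat\mu)^2\le\mathcal E_1 .
\]
\end{proposition}

\begin{proof}
Let $\bar C:=\int\Cb\dd\mu'$. After restricting to $\img(\bar C)$, we may assume
that $\bar C$ is invertible. The matrices
$M(\bt):=\bar C^{-1/2}\Cb(\bt)\bar C^{-1/2}$ span a space $\mathcal L$ of dimension
at most $s$, and $\int M\dd\mu'=\Id$. Choose measurably a unit vector $v(\bt)$ with
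$v^TMv=\norm M$, and define $\Psi:\mathcal L\to\mathcal L$ by
$\Psi(A):=\int(v^TAv)M\dd\mu'$. Since
$-\norm A\Id\preceq\Psi(A)\preceq\norm A\Id$, the eigenvalues of $\Psi$ have modulus
at most one. The rank-one map $A\mapsto(v^TAv)M$ has trace $v^TMv$. Hence
$\int\norm M\dd\mu'=\trace(\Psi)\le s$.

The matrix $\bar C^{-1/2}\Ch\bar C^{-1/2}\preceq M$ has rank at most $k$, so
$\int\trace(\bar C^{-1}\Ch)\dd\mu'\le sk$. Now apply Lemma~\ref{lem:fixed} to any
coupling of $\mu$ and $\widehat\mu$. The upper bound is \eqref{eq:klmu}.
\end{proof}

\subsection{Cross approximation}

For SPSD $A$ and $I\subseteq\{1,\dots,n\}$, the cross approximation is
$A_I:=A(:,I)A(I,I)^\dagger A(I,:)$. If the columns of $L\in\R^{n\times n}$ outside
$I$ vanish, then
\begin{equation}\label{eq:cross}
0\preceq A-A_I\preceq(\Id-L)A(\Id-L)^T,
\end{equation}
with equality on the right for $L(:,I)=A(:,I)A(I,I)^\dagger$. Indeed, write $A=FF^T$
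and let $\Pi$ be the orthogonal projector onto the row space of $F(I,:)$. Then
$A-A_I=F(\Id-\Pi)F^T$ and $LF(\Id-\Pi)=0$, which gives \eqref{eq:cross}. The special
choice of $L$ satisfies $LF=F\Pi$.

It therefore suffices to find one matrix $L$ with few nonzero columns that works for
a whole family. We use weighted least squares, in the manner familiar from sampling
recovery; see, e.g., \cite{DKU}.

\begin{definition}
Let $V\subseteq\R^n$ be a subspace and let $T$ be SPSD. A matrix
$S\in\R^{n\times n}$ is \emph{adapted} to $(V,T)$ if $SV=\{0\}$,
$\norm{STS^T}\le8$, and there are weights $w_i>0$ with
\begin{equation}\label{eq:weights}
\norm{Sz}^2\le\sum_iw_i|z_i|^2\quad(z\in\mathbb C^n),\qquad
\sum_iw_iv_i^2\le8\norm v^2\quad(v\in V).
\end{equation}
\end{definition}

Such a matrix is also adapted to $(V',T')$ whenever $V'\subseteq V$ and
$0\preceq T'\preceq T$.

\begin{lemma}\label{lem:sample}
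For every $(V,T)$ there is a matrix $L$ with at most $K(1+\dim V+\trace(T))$ nonzero
columns such that $\Id-L$ is adapted to $(V,T)$. Here $K$ is an absolute constant.
\end{lemma}

\begin{proof}
We use the following extension of \cite{BSS}, due to Cohen, Nelson and Woodruff
\cite[Section 4]{CNW}. If $G$ is a real matrix with $\norm G\le1$, then there is a
diagonal $W\succeq0$ with $\mathcal O(1+\norm G_F^2)$ nonzero entries such that
$\norm{G^TWG-G^TG}\le1/4$.

Enlarge $V$ by the eigenvectors of $T$ with eigenvalue larger than one, and let the
columns of $Q$ be an orthonormal basis of the enlarged space. Let $T_0$ be the part
of $T$ belonging to the other eigenvalues. The matrix $G:=2^{-1/2}[Q,\,T_0^{1/2}]$
satisfies $\norm G\le1$ and $\norm G_F^2\le\dim V+\trace(T)$. The diagonal blocks of
$G^TWG-G^TG$ show that
\[
\tfrac12\Id\preceq Q^TWQ\preceq\tfrac32\Id,\qquad
\norm{T_0^{1/2}WT_0^{1/2}}\le\tfrac32 .
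\]
Put $L:=Q(Q^TWQ)^{-1}Q^TW$ and $S:=\Id-L$. Then $SQ=0$ and
$L^TL\preceq2WQ(Q^TWQ)^{-1}Q^TW\preceq2W$. Hence $S^TS\preceq2\Id+4W$, and
\eqref{eq:weights} holds with $w_i=2+4W_{ii}$. Finally,
$\norm{STS^T}=\norm{T_0^{1/2}S^TST_0^{1/2}}\le8$.
\end{proof}

\section{Isotropic covariance kernels}\label{sec:iso}

Let $\xb_1,\dots,\xb_n\in\R^\ell$ be distinct nodes. We call them
\emph{$\Lambda$-regular}, with $\Lambda\ge1$, if they lie in $[0,1]^\ell$ and every
cube of side $h>0$ contains at most $\Lambda(1+nh^\ell)$ of them. Uniform grids and
quasi-uniform meshes of a fixed domain have this property with $\Lambda$ independent
of $n$. In this section, $K$ denotes constants that may change from line to line.
They depend only on $\ell$, and on $\Lambda$ in statements about regular nodes.

\begin{definition}
A kernel $c$, and the matrix $C=(c(\xb_i,\xb_j))_{i,j}$, are \emph{admissible} if
\[
c(\xb,\mathbf y)=\int_{\R^\ell}e^{\mathrm i\omega\cdot(\xb-\mathbf y)}
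f(\norm\omega)\dd\omega
\]
with $f\ge0$ nonincreasing and $f(\norm\cdot)$ integrable.
\end{definition}

Gaussian and Mat\'ern kernels are admissible for all values of their parameters, and
so are their sums. Let $v_\omega:=(e^{\mathrm i\omega\cdot\xb_i})_i$, let
$\sigma_\rho$ be the uniform probability measure on the ball $\norm\omega\le\rho$,
and put
\[
B_\rho:=\int v_\omega v_\omega^*\,\sigma_\rho(\mathrm d\omega).
\]
This matrix is real, SPSD and has trace $n$. Decomposing $f$ into its level sets, we
can write every admissible matrix as
\begin{equation}\label{eq:layer}
C=\int_{(0,\infty)}B_\rho\,\pi(\mathrm d\rho)
\end{equation}
with a measure $\pi$ of total mass $\trace(C)/n$.

\subsection{Band-limited kernels}

We first treat the matrices $B_\rho$. The density of $\sigma_\rho$ is at most $K$
times that of $\mathrm N(0,\rho^2\Id)$. Hence $B_\rho$ is bounded in the L\"owner
order by $K(\exp(-\rho^2\norm{\xb_i-\xb_j}^2/2))_{i,j}$. Estimating row sums gives
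the large sieve inequality
\begin{equation}\label{eq:sieve}
\norm{B_\rho}\le K_0\max_Q\#\{i:\xb_i\in Q\},
\end{equation}
where $Q$ runs through the cubes of side $1/\rho$ and $K_0=K_0(\ell)\ge1$.

The next lemma uses adaptive piecewise polynomials in the spirit of Birman and
Solomyak \cite{BS}. Its point is that one space serves all bandwidths.

\begin{lemma}\label{lem:tree}
Let $a\in\R^n$ and $r\in\mathbb N$. There is a subspace $V_a\ni a$ with
$\dim V_a\le Kr$ such that every $S$ adapted to $(V_a,0)$ satisfies
\[
\norm{S\diag(a)B_\rho\diag(a)S^T}\le K\norm a^2/r\qquad(\rho>0).
\]
\end{lemma}

\begin{proof}
Translate the nodes into the positive orthant. Number them by a depth-first
traversal of the half-open dyadic cubes, so that the nodes in any dyadic cube are
consecutive. Split this list into at most $2r$ \emph{blocks} $A$ of consecutive
nodes, each of which is a singleton or satisfies
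$\sum_{i\in A}a_i^2\le\norm a^2/r$. To do so, collect nodes until this bound is
exceeded, split off the last node as a singleton, and repeat. The bound is exceeded
fewer than $r$ times. Let $V_a$ consist of the vectors whose entries on each block
$A$ are $a_iq_A(\xb_i)$, with a polynomial $q_A$ of degree less than $\ell$. By
\eqref{eq:weights}, every block that is not a singleton satisfies
\begin{equation}\label{eq:blockmass}
\sum_{i\in A}w_ia_i^2\le8\norm a^2/r .
\end{equation}

Fix $\rho$. Let $\mathcal F$ be the set of functions
$u(\xb)=\int e^{\mathrm i\omega\cdot\xb}\varphi(\omega)\,\sigma_\rho(\mathrm d\omega)$
with $\int|\varphi|^2\dd\sigma_\rho\le1$. The norm to be estimated is the supremum of
$\norm{S(a_iu(\xb_i))_i}^2$ over $u\in\mathcal F$. Let $h$ be the power of two with
$1/2<\rho h\le1$, and call the dyadic cubes of side $h$ \emph{cells}. For
$u\in\mathcal F$ and a cell $Q$, set
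\[
M_Q:=\max_{|\beta|\le\ell}\ \sup_Q\rho^{-|\beta|}|\partial^\beta u| .
\]
Each $\rho^{-|\beta|}\partial^\beta u$ lies in $\mathcal F$. Applying
\eqref{eq:sieve} to finite point sets with at most one point per cell, we obtain
$\sum_QM_Q^2\le K$.

We approximate $u$ on each block $A$ by a complex polynomial $q_A$ of degree less
than $\ell$. On a singleton we interpolate. The other blocks are of two kinds.

If $A$ is not contained in a cell, we take $q_A=0$. The squared error on $A$ is at
most the sum of $M_Q^2$ over the cells meeting $A$. Each cell meets at most two such
blocks, because its nodes are consecutive.

If $A$ is contained in a cell $Q$, let $Q_A$ be the smallest dyadic cube containing
$A$, and let $2^{-j}h$ be its side. We take the Taylor polynomial at a point of
$Q_A$. The error on $A$ is at most $K2^{-j\ell}M_Q$. The block contains two
consecutive nodes in different children of $Q_A$, so fewer than $2^\ell$ blocks
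share the same $Q_A$. Thus, for given $Q$ and $j$, there are at most
$2^{(j+1)\ell}$ such blocks.

From $SV_a=\{0\}$, \eqref{eq:weights} and \eqref{eq:blockmass}, we conclude that
\begin{align*}
\norm{S(a_iu(\xb_i))_i}^2
&\le\sum_A\sum_{i\in A}w_ia_i^2|u(\xb_i)-q_A(\xb_i)|^2\\
&\le\frac{8\norm a^2}r\sum_QM_Q^2\Big(2+K\sum_{j\ge0}2^{-j\ell}\Big)
\le\frac{K\norm a^2}r.\qedhere
\end{align*}
\end{proof}

With $a=\mathbf 1:=(1,\dots,1)^T$, the bound is $Kn/r$. By averaging over frequency
shifts, we can replace $n$ by the best rank-$r$ error at any one bandwidth, uniformly
for all smaller bandwidths.

\begin{lemma}\label{lem:band}
Let $r\in\mathbb N$ and $\rho_0,t>0$ with $\tau_r(B_{\rho_0})\le t$. There is a pair
$(V,T)$ with $\dim V+\trace(T)\le Kr$ such that every $S$ adapted to $(V,T)$
satisfies
\[
\norm{SB_\rho S^T}\le Kt/r\qquad(0<\rho\le2\rho_0).
\]
\end{lemma}

\begin{proof}
Rescale the nodes so that $\rho_0=1/2$. The unitary matrices $D_\xi:=\diag(v_\xi)$
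satisfy $D_\xi v_\omega=v_{\omega+\xi}$. Cover the ball of radius $2$ by $K$ balls of
radius $1/2$ with centers $\xi_j$. Then
$B_2\preceq\sum_jD_{\xi_j}B_{1/2}D_{\xi_j}^*$, so $\tau_m(B_2)\le Kt$ for some
$m\le Kr$. By \cite{GS}, every SPSD matrix $A$ has an index set $J$ with $|J|\le2m$
and $\trace(A-A_J)\le2\tau_m(A)$. The equality case of \eqref{eq:cross} thus
provides a real matrix $L_0$ with at most $Kr$ nonzero columns and
\begin{equation}\label{eq:L0}
\int\norm{(\Id-L_0)v_\zeta}^2\,\sigma_2(\mathrm d\zeta)\le Kt .
\end{equation}

Fix a smooth, even probability density $\chi$ supported in the unit ball, and set
\[
L_1:=\int D_\xi^*L_0D_\xi\,\chi(\xi)\dd\xi .
\]
This matrix is real, and every zero column of $L_0$ is a zero column of $L_1$. Hence
$\rank(L_1)\le Kr$. Substituting $\zeta=\omega+\xi$, we find
\[
(\Id-L_1)v_\omega=D_\omega\phi(\omega),\qquad
\phi(\omega):=\int D_\zeta^*(\Id-L_0)v_\zeta\,\chi(\zeta-\omega)\dd\zeta .
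\]
For $\norm\omega\le1$, the integrand is supported in the ball of radius $2$. The
Cauchy--Schwarz inequality and \eqref{eq:L0} give $\norm{\phi(0)}^2\le Kt$ and
$\norm{\phi(\omega)-\phi(0)}^2\le Kt\norm\omega^2$. With the real vector
$a:=\phi(0)=(\Id-L_1)\mathbf 1$, we therefore have
\begin{equation}\label{eq:split}
v_\omega=L_1v_\omega+\diag(a)v_\omega+z_\omega,\qquad
\norm{z_\omega}^2\le Kt\norm\omega^2\qquad(\norm\omega\le1).
\end{equation}
Define
\[
V:=\img(L_1)+V_a,\qquad
T:=\frac rt\int_{\norm\omega\le1}z_\omega z_\omega^*\,\norm\omega^{-\ell}\dd\omega .
\]
The matrix $T$ is real because $z_{-\omega}=\overline{z_\omega}$, and
$\trace(T)\le Kr$ by \eqref{eq:split}. Let $\rho\le1$. The density of $\sigma_\rho$
is at most $K\norm\omega^{-\ell}$, so
$\int z_\omega z_\omega^*\dd\sigma_\rho\preceq K(t/r)T$. As $SL_1=0$, it follows that
\[
SB_\rho S^T\preceq2S\diag(a)B_\rho\diag(a)S^T+K(t/r)\,STS^T .
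\]
Lemma~\ref{lem:tree} and $\norm{STS^T}\le8$ complete the proof.
\end{proof}

On regular nodes, a single polynomial space handles all small bandwidths.

\begin{lemma}\label{lem:regular}
Let the nodes be $\Lambda$-regular, let $r\in\mathbb N$, and suppose that
$R:=(4K_0\Lambda r)^{1/\ell}$ satisfies $R^\ell\le n$. Then $\tau_r(B_\rho)\ge n/2$
for $\rho\ge R$. Moreover, there is a subspace $V$ with $\dim V\le Kr$ such that
every $S$ adapted to $(V,0)$ satisfies
\[
\norm{SB_\rho S^T}\le K\tau_r(B_\rho)/r\qquad(\rho>0).
\]
\end{lemma}

\begin{proof}
For $\rho\ge R$, \eqref{eq:sieve} gives
$\norm{B_\rho}\le2K_0\Lambda n/R^\ell=n/(2r)$. This proves the first claim.

Let $p:=\lceil320\,e\,\ell^{3/2}R\rceil$. Let $V$ be the sum of $V_{\mathbf 1}$ and
the space of polynomials of degree less than $p$, evaluated at the nodes. Then
$\dim V\le Kr+p^\ell\le Kr$. For $\rho\ge R$, the second claim follows from the first
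and Lemma~\ref{lem:tree}.

Now let $\rho\le R$ and $b(\rho):=(\rho/(32\ell R))^p\le1$. Write
$v_\omega=u_\omega+z_\omega$, where $u_\omega$ has the entries
$\sum_{j<p}(\mathrm i\omega\cdot\xb_i)^j/j!$. Then $Su_\omega=0$, and
\begin{equation}\label{eq:taylor}
\norm{z_\omega}_\infty\le\big(e\sqrt\ell\,\norm\omega/p\big)^p
\le10^{-p}\,b(\norm\omega).
\end{equation}
We show that $\tau_r(B_\rho)$ is much larger than this remainder. Let $P$ be a
projector attaining $\tau_r(B_\rho)=\int\norm{Pv_\omega}^2\dd\sigma_\rho$. The
function $q(\omega):=\norm{Pu_\omega}^2$ is a nonnegative polynomial of degree at
most $2p$.

The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that
$\sup_\Omega|q|\le(4\ell|\Omega|/|\Omega'|)^{\deg q}\sup_{\Omega'}|q|$ for a convex
body $\Omega\subset\R^\ell$ and a subset $\Omega'$ of positive measure. Let $\Omega$
be the ball of radius $\rho$, and let $\Omega'$ be its subset on which
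$q\le2\int q\dd\sigma_\rho$. Markov's inequality gives $|\Omega'|\ge|\Omega|/2$.
Together with Chebyshev's growth estimate on lines through the origin, this yields
\[
\sup_{\norm\omega\le R}q\le\Big(\frac{2R}\rho\Big)^{2p}\sup_{\norm\omega\le\rho}q
\le2\Big(\frac{16\ell R}\rho\Big)^{2p}\int q\dd\sigma_\rho
\le b(\rho)^{-2}\int q\dd\sigma_\rho .
\]
Using the first claim, and then \eqref{eq:taylor} twice, we obtain
\[
\sqrt{\frac n2}\le\Big(\int\norm{Pv_\omega}^2\dd\sigma_R\Big)^{1/2}
\le\frac{(\int q\dd\sigma_\rho)^{1/2}}{b(\rho)}+\frac{\sqrt n}{10}
\le\frac{\tau_r(B_\rho)^{1/2}}{b(\rho)}+\frac{\sqrt n}5 .
\]
Hence $\tau_r(B_\rho)\ge n\,b(\rho)^2/4$.

Since $\mathbf 1\in V$, the weights in \eqref{eq:weights} sum to at most $8n$. Also
$10^{2p}\ge e^{\ell R}\ge R^\ell\ge r$. Therefore
\[
\norm{SB_\rho S^T}\le\int\norm{Sz_\omega}^2\dd\sigma_\rho
\le8n\,10^{-2p}\,b(\rho)^2\le32\,\tau_r(B_\rho)/r.\qedhere
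\]
\end{proof}

\subsection{One index set for all kernels}

\begin{theorem}\label{thm:universal}
Let $r\in\mathbb N$, $0<\varepsilon\le1$ and $0<\eta\le1/2$.
\begin{itemize}
\item[(i)] For arbitrary nodes, there is an index set $I$ with
$|I|\le K(r/\varepsilon)\log(1/\eta)$ such that
\begin{equation}\label{eq:universal}
\trace(C-C_I)\le(1+\varepsilon)\,\tau_r(C)+\varepsilon\eta\trace(C)
\qquad\text{for all admissible }C.
\end{equation}
\item[(ii)] For $\Lambda$-regular nodes, there is an index set $I$ with
$|I|\le Kr/\varepsilon$ such that $\trace(C-C_I)\le(1+\varepsilon)\,\tau_r(C)$ for
all admissible $C$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (ii) we put $\eta=0$. Given $m\in\mathbb N$, we construct a set $I$, of size
at most $Km\log(1/\eta)$ in case (i) and $Km$ in case (ii), such that
\begin{equation}\label{eq:spectral}
\norm{C-C_I}\le\frac Km\big(\tau_m(C)+\eta\trace(C)\big)
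\qquad\text{for all admissible }C.
\end{equation}
This suffices. Indeed,
\[
\trace(C-C_I)\le r\norm{C-C_I}+\tau_r(C-C_I)\le r\norm{C-C_I}+\tau_r(C),
\]
and we may take $m=\lceil Kr/\varepsilon\rceil\ge r$.

If $n\le2m$ in case (i), or $n<4K_0\Lambda m$ in case (ii), we select all nodes.
Otherwise we find $L$, with the stated number of nonzero columns, such that
$S=\Id-L$ satisfies
\begin{equation}\label{eq:allrho}
\norm{SB_\rho S^T}\le\frac Km\big(\tau_m(B_\rho)+\eta n\big)\qquad(\rho>0).
\end{equation}
Let $I$ index these columns. Integrating \eqref{eq:allrho} against the measure in
\eqref{eq:layer} gives \eqref{eq:spectral}, by \eqref{eq:cross} and because
$\int\tau_m(B_\rho)\,\pi(\mathrm d\rho)\le\tau_m(C)$.

In case (ii), \eqref{eq:allrho} follows from Lemmas~\ref{lem:sample} and
\ref{lem:regular}.

In case (i), we group the bandwidths according to their error. Let
$J:=\lceil\log_2(1/\eta)\rceil$, $t_j:=2^{-j}n$ and
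\[
\mathcal R_j:=\{\rho>0:\tau_m(B_\rho)\le t_j\}\qquad(j=0,\dots,J).
\]
We have $B_\rho\to\mathbf 1\mathbf 1^T$ as $\rho\to0$ and $B_\rho\to\Id$ as
$\rho\to\infty$. Since $n-m>n/2$, the set $\mathcal R_j$ is nonempty and bounded for
$j\ge1$. Choose $\rho_j\in\mathcal R_j$ with $2\rho_j\ge\sup\mathcal R_j$, and let
$(V_j,T_j)$ be given by Lemma~\ref{lem:band} for $m$, $\rho_j$ and $t_j$. Let
$(V_0,T_0):=(V_{\mathbf 1},0)$ be given by Lemma~\ref{lem:tree} for $m$.

By Lemma~\ref{lem:sample}, there is $L$ with at most $Km(J+1)$ nonzero columns such
that $S$ is adapted to $(\sum_jV_j,\sum_jT_j)$. Thus
$\norm{SB_\rho S^T}\le Kt_j/m$ whenever $\rho\in\mathcal R_j$. Every $\rho$ lies in
$\mathcal R_0$, and the largest $j\le J$ with $\rho\in\mathcal R_j$ satisfies
$t_j\le2\tau_m(B_\rho)+\eta n$. This proves \eqref{eq:allrho}.
\end{proof}

The logarithm in part (i) cannot be avoided.

\begin{proposition}
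Let $r\ge2$, $0<\varepsilon\le1/16$ and $0<\eta\le1/2$. There are nodes on a line
for which every set $I$ satisfying \eqref{eq:universal} has
\[
|I|\ge\frac{(r-1)\lfloor\log_2(1/\eta)\rfloor}{16\,\varepsilon}.
\]
\end{proposition}

\begin{proof}
Put $q:=r-1$, $J:=\lfloor\log_2(1/\eta)\rfloor$, $\gamma:=2^{-J}\ge\eta$ and
$n_j:=2^j\lceil J/\varepsilon^2\rceil$. For small $h>0$ and $j=1,\dots,J$,
\emph{level} $j$ consists of the $q$ \emph{clusters}
\[
\{ah^{4j}+bh^{4j+2}:b=1,\dots,n_j\}\qquad(a=1,\dots,q).
\]
Consider the sum of three Gaussian kernels with variances $1,1,\gamma$ and
correlation lengths $h^{4j+1},h^{4j+3},h^{4J+3}$. As $h\to0$, its matrix tends to
\[
A^{(j)}=\Big(2\Id\ \oplus\ \bigoplus_{a=1}^q(\mathbf 1\mathbf 1^T+\Id)\ \oplus\
2\cdot\mathbf 1\mathbf 1^T\Big)+\gamma\Id .
\]
The three parts correspond to the levels $1,\dots,j-1$, the clusters of level $j$,
and the levels $j+1,\dots,J$.

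Suppose that the claim fails for all small $h$. Then one set $I$ with
$|I|<qJ/(16\varepsilon)$ satisfies \eqref{eq:universal} along a sequence $h\to0$.
The limits $A^{(j)}$ are positive definite, so by continuity they satisfy the
inequality in \eqref{eq:universal} as well.

Fix $j$, and let $n'\le qn_j$ be the number of nodes in the levels $1,\dots,j-1$.
Note that $\gamma n\le qn_j$. Removing the at most $r$ rank-one terms from $A^{(j)}$
shows that
\[
\tau_r(A^{(j)})\le t:=2n'+qn_j+\gamma n\le4qn_j .
\]
Moreover, $\eta\trace(A^{(j)})\le3qn_j$ and $3|I|\le\varepsilon qn_j$.

Let $k_a$ be the number of pivots in cluster $a$ of level $j$. The diagonal entries
of $A^{(j)}-A^{(j)}_I$ are conditional variances. Outside $I$, they are at least
$2+\gamma$, $1+\gamma+(1+k_a)^{-1}$ and $\gamma$ in the three parts, respectively.
None of these numbers exceeds $3$. Hence
\[
t+n_j\sum_{a=1}^q\frac1{1+k_a}-3|I|\le\trace\big(A^{(j)}-A^{(j)}_I\big)
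\le t+7\varepsilon qn_j .
\]
It follows that $\sum_a(1+k_a)^{-1}\le8\varepsilon q$. By convexity,
$\sum_ak_a\ge q/(8\varepsilon)-q\ge q/(16\varepsilon)$. Summing over the $J$ levels
gives a contradiction.
\end{proof}

\subsection{Consequences for shallow Gaussian processes}

Let $\Cb(\bt)$ be admissible for every $\bt$. Theorem~\ref{thm:universal} bounds the
certificate of a common index set by the smallest certificate of rank $r$, for every
$\mu'$. Theorem~\ref{thm:main} allows us to compare with the true error of a
competing approximation as well.

\begin{corollary}\label{cor:optimal}
Let the nodes be $\Lambda$-regular and $0<\varepsilon\le1$. There are index sets
$I_0,\dots,I_n$, depending only on the nodes and $\varepsilon$, with the following
property. For every admissible family $\Cb$, and all $\mu'$, $\Ch$ and $k$ as in
Corollary~\ref{cor:efficient}, there is a measurable $r(\cdot)$ such that
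$\int|I_{r(\bt)}|\,\mu'(\mathrm d\bt)\le Kk/\varepsilon^2$ and
\[
\int\trace\big(\Cb(\bt)-\Cb(\bt)_{I_{r(\bt)}}\big)\,\mu'(\mathrm d\bt)
\le(1+19\varepsilon)\,\dWas(\mu,\widehat\mu)^2 .
\]
\end{corollary}

\begin{proof}
Let $I_0=\emptyset$, take $I_r$ from Theorem~\ref{thm:universal}(ii), and take
$r(\cdot)$ from Corollary~\ref{cor:efficient}. Finally,
$(1+\varepsilon)(1+9\varepsilon)\le1+19\varepsilon$.
\end{proof}

\begin{example}[Mat\'ern covariance]
As in \cite[Section 5.2]{KLMU}, consider Mat\'ern kernels with fixed smoothness
$\nu$ and a random correlation length
$\theta\in[\underline\theta,\overline\theta]\subset(0,\infty)$. We take unit
variance, $\Lambda$-regular nodes and an arbitrary $\mu'$. Here the constants may
also depend on $\nu,\underline\theta,\overline\theta$. We claim that for every
integer $1\le k\le n/K$ there is a set $I$ with $|I|\le k$ such that $\Ch=\Cb_I$
satisfies
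\begin{equation}\label{eq:matern}
K^{-1}n\,k^{-2\nu/\ell}\le\dWas(\mu,\widehat\mu)^2\le\mathcal E_1
\le Kn\,k^{-2\nu/\ell}.
\end{equation}
The first inequality holds for every $\Ch$ of mean rank at most $k$ that satisfies
\eqref{eq:assume}. Thus the error, the certificate and the best possible error all
have the same order, uniformly in $n$.

The spectral density $f_\theta$ is proportional to
$(2\nu/\theta^2+\norm\omega^2)^{-\nu-\ell/2}$. Projecting onto polynomials of degree
less than $p$ and using the first inequality in \eqref{eq:taylor}, which holds for
every $p\in\mathbb N$, we get
\[
\tau_{p^\ell}(\Cb(\theta))\le
n\int\min\big\{1,(e\sqrt\ell\norm\omega/p)^{2p}\big\}f_\theta\dd\omega
\le Kn\,p^{-2\nu}.
\]
Theorem~\ref{thm:universal}(ii) with $\varepsilon=1$ gives the last inequality in
\eqref{eq:matern}; for $k\le K$ we take $I=\emptyset$.

For the first inequality, note that the measure in \eqref{eq:layer} has a density
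proportional to $-\rho^\ell f_\theta'(\rho)$. Hence
$\pi([R,\infty))\ge K^{-1}R^{-2\nu}$ for $R\ge1$. The first claim of
Lemma~\ref{lem:regular} then gives $\tau_m(\Cb(\theta))\ge2m\delta$ for $m\le n/K$,
where $\delta:=K^{-1}n\,m^{-1-2\nu/\ell}$. It follows that
$d_{2\delta}(\Cb(\theta))\ge m/2$: this is clear if $\lambda_m\ge2\delta$, and
otherwise $d_{2\delta}\ge\tau_m/(4\delta)$. Furthermore,
\[
\norm{\Cb(\theta)-\Cb(\theta')}_*\le n\norm{f_\theta-f_{\theta'}}_{L^1(\R^\ell)}
\le Kn|\theta-\theta'| ,
\]
so $H(\delta)\le K\log(2m)$ by Lemma~\ref{lem:entropy}(ii). Now \eqref{eq:mainA}
with $\alpha=\delta$ yields
\[
\dWas(\mu,\widehat\mu)^2\ge\delta\big(m/2-k-K\log(2m)\big).
\]
If $m$ is a sufficiently large constant multiple of $k$, the right-hand side is at
least $\delta m/4$. This proves \eqref{eq:matern}.
\end{example}

\section{Conclusions}\label{sec:concl}

We have shown that the trace bound of \cite{KLMU} has a converse for all hierarchical
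measures to which it applies. The possibility of transporting mass between different
parameters is paid for by adding twice the entropy of the covariance matrix to the
rank. For admissible kernels on regular nodes, pivots that depend only on the nodes
are near-optimal, both for the certificate and, in the sense of
Corollary~\ref{cor:optimal}, for the Wasserstein error itself.

Several questions remain. The index sets of Theorem~\ref{thm:universal} are not those
of the greedy algorithm in \cite{KLMU}, and we do not prove that this algorithm
attains the same cardinality. The constants in Section~\ref{sec:iso} grow quickly
with $\ell$ and have not been optimized. Finally, we do not know whether, for affine
linear expansions with $s$ terms, \eqref{eq:intro} holds with a constant multiple of
$s$ in place of $H$.

\end{document}
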